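# A Square-Root Law for Shared LRU and FIFO on Cores with Disjoint Pages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache shared by several cores is often managed by one eviction rule, such as Least-Recently-Used (LRU) or First-In-First-Out (FIFO), with no partitioning. In the free-interleaving model, a miss delays only the core that incurs it. These rules are then far from optimal in the worst case, because an offline algorithm can let the cores take turns with the cache.

We determine which kind of locality of reference prevents this when the cores request disjoint pages and the cost is total completion time. Take any class of request sequences that is closed under renaming pages and taking contiguous windows. LRU is constant-competitive on the class, uniformly over all machines with enough cache slots per core, if and only if the class obeys a square-root law: for all large $b$, a sequence that contains $N$ disjoint windows with $b$ distinct pages each has $\Omega(b\sqrt N)$ distinct pages. The same holds for FIFO. No resource augmentation is used.

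More precisely, we assign every input a *reuse index* $\theta$ that measures its violation of this law. With disjoint pages and at least 64 slots per core, the worst ratio over all machines is $\Theta(\theta)$ for FIFO and $\Theta(\theta\log 2\theta)$ for LRU. The upper bounds extend to shared pages, with a polynomial loss in the number of cores with which any one core shares.

## 1 Introduction

In **multicore caching**, $p$ cores send online page requests to a common cache of $k$ slots. A hit takes one timestep and a fetch takes $\tau$ timesteps. In the **free-interleaving model** of López-Ortiz and Salinger [15], the other cores keep running during a fetch, so evictions also decide how fast each core advances.

**Worst-case analysis.** The known worst-case results for the standard eviction rules are negative. Hassidim [11] showed that the makespan of LRU can be $\Omega(\tau)$ times the optimum, even if LRU has a cache that is larger by a constant factor. López-Ortiz and Salinger [15] and Kamali and Xu [12] proved lower bounds under free interleaving, the latter for all lazy algorithms.

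The main positive results are due to Agrawal et al. [1, 2]. For disjoint pages and a constant-factor larger cache, they give $O(\log p)$-competitive algorithms. These algorithms explicitly partition the cache among the cores, so their guarantees do not apply to a cache that simply runs LRU.

**Locality of reference.** Kamali and Xu [13] proposed to explain the performance of multicore LRU through locality. They adopted total time as the cost and extended the Max-Model of Albers, Favrholdt and Giel [3] to several cores. They then argued that LRU is best among lazy algorithms under a new measure, cyclic analysis. That measure ranks online algorithms but does not bound their distance from the optimum. We ask the quantitative question: *what locality makes a shared LRU cache nearly optimal?*

A rough calculation suggests an answer. Suppose that $w$ consecutive requests of a core touch about $w^{1/\rho}$ pages. With $c$ slots, its miss rate is about $c^{1-\rho}$. Giving it the whole cache instead of a $1/p$ share speeds it up by a factor of $p^{\rho-1}$, but only one of the $p$ cores can be treated this way at a time. Taking turns therefore gains $p^{\rho-2}$, which points to a threshold at square-root growth.

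This calculation assumes identical cores with steady behavior and equal shares. In general, cores differ and change over time, and LRU can divide the cache very unevenly. We prove that the threshold holds without these assumptions.

### 1.1 Contributions

Throughout, the cost is total time and $k\ge 64p$. The offline optimum has the same cache size as the online algorithm, and competitive ratios have no additive constant. We do not optimize constant factors, and they are large.

**Constant ratios for FIFO and LRU.** We define the reuse index $\theta\in[1,\tau]$ of an input. It is computed from each request sequence separately, with no reference to any algorithm or interleaving. For disjoint pages, FIFO is $O(\theta)$-competitive (Theorem 4.1) and LRU is $O(\theta\log2\theta)$-competitive (Theorem 5.1). The hidden constants are independent of $p$, $k$ and $\tau$.

If each core shares pages with at most $s-1$ others, the bounds become $O(s^2\theta)$ and $O(s^2\theta\log 2s\theta)$. They also hold against an optimum that may pause cores.

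**Separation of FIFO from LRU.** Both bounds for disjoint pages are tight as functions of $\theta$ (Theorems 6.2 and 6.4). No deterministic online algorithm has ratio $o(\theta)$ on all machines (Proposition 6.3). Thus FIFO has the best possible dependence on $\theta$ and LRU does not. Single-core locality models, in contrast, have favored LRU [3, 6].

**The square-root law.** Our main result characterizes the classes of sequences, closed under renaming and taking windows, on which LRU or FIFO is constant-competitive for disjoint pages (Theorem 7.1).

In particular, suppose that pages are disjoint and working sets grow like $w^{1/\rho}$ up to constant factors. Both ratios are then $O(1)$ for $\rho\le2$. For $\rho>2$, their worst case is $p^{\rho-2+o(1)}$ (Theorem 7.3). Past the threshold, stronger locality moves LRU *further* from the optimum.

**Map.** Section 2 defines the model. Section 3 introduces the reuse index and our main charging lemma. Sections 4 and 5 analyze FIFO and LRU. Section 6 gives lower bounds, and Section 7 derives the square-root law. Section 8 discusses related work and Section 9 concludes. Two proofs appear in the appendices.

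## 2 Problem definition

We use the model of [13, 15]. A **machine** is a triple $(p,k,\tau)$ of positive integers with $k\ge64p$ and $\tau\ge2$.

**Input description.** An input $\mathcal R=(\mathcal R_1,\dots,\mathcal R_p)$ consists of nonempty request sequences of lengths $n_1,\dots,n_p$, with $n=\sum_i n_i$. A **window** $I$ is a contiguous part of one sequence. It has $|I|$ requests and $d(I)$ distinct pages. Windows are **disjoint** if they have no request in common. They may have pages in common.

The **sharing degree** $s$ is the maximum, over $i$, of the number of sequences that have a page in common with $\mathcal R_i$, including $\mathcal R_i$ itself. The input has **disjoint pages** if $s=1$.

**Serving inputs.** The cache is initially empty, and every core issues its first request at step $0$. A request issued at step $t$ is served in one of three ways.

- If the page is fully in the cache, the request is a hit and takes one step.
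- If another core is fetching the page, the request waits for that fetch to end.
- Otherwise the core fetches the page during steps $t,\dots,t+\tau-1$. The page holds a slot from step $t$ until it is evicted.

A core issues its next request in the step after the previous one is served. The algorithm chooses the evictions, and cannot evict a page that is being fetched.

**Cost model.** In a run $X$, core $i$ is **alive** during steps $0,\dots,C_i-1$, where $C_i$ is its completion time. The **total time** is $X(\mathcal R)=\sum_iC_i$. We write $\mathrm{OPT}$ for its minimum and $C_i^*$ for the completion times in a fixed optimal run.

The pages of $\mathcal R_i$ are fetched by at most $s$ cores, and each core starts at most one fetch in any $\tau$ consecutive steps. Hence every run satisfies

$$C_i\ge\max\{\tau,n_i\}\qquad\text{and}\qquad \tau\, d(\mathcal R_i)\le \tau s\lceil C_i/\tau\rceil\le 2sC_i. \tag{1}$$

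Neither (1) nor Section 3 uses the fact that requests are issued promptly. Our upper bounds therefore remain valid if the optimum may pause a core between requests.

**Eviction rules.** LRU and FIFO evict only when a slot is needed, and never evict a page that is being served in the current step. Among the other pages, LRU evicts one that was served least recently, and FIFO evicts one whose fetch began earliest. Ties are broken arbitrarily.

Adapting a single-core notion [22], we call an algorithm **conservative** if it has the following property. Whenever fetches of the same page begin at steps $t<t'$, at least $k-p$ distinct pages are requested in steps $t,\dots,t'$.

**Lemma 2.1.** *LRU and FIFO are conservative. For FIFO, at least $k-p$ fetches begin in steps $t,\dots,t'$.*

*Proof.* Let $u\le t'$ be the first step after $t$ at which the page is evicted. At that moment the cache holds $k$ pages.

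Under FIFO, at most $p$ of them are being served. The fetch of each of the others began in $[t,u]$.

Under LRU, each of the $k$ pages was being served at some step of $[t,u]$. If such a page was not requested in $[t,u]$, then it was being fetched at step $t$. There are at most $p$ such pages. ∎

## 3 The reuse index

**Overview.** A core can pass through a window faster than it could fetch the window's pages only if many of those pages are already cached. Accumulating $c$ pages takes about $\tau c$ steps, and so uses about $\tau c^2$ slot-steps. The reuse index limits how much a core can gain in return.

Let $N_b(I)$ be the maximum number of disjoint windows inside $I$ that each have at least $b$ distinct pages. Put $c_0=k/(64p)$.

**Definition 3.1 (Reuse index).** The reuse index of a sequence is the least $\theta\ge1$ such that

$$N_b(I)\le\theta\,(c/b)^2$$

for every window $I$ and all reals $b\ge c_0$ and $c\le3k$ with $d(I)\le c$ and $|I|\le\tau c$. The reuse index of an input is the largest index of its sequences.

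The definition ignores scales far below the fair share $k/p$ and far above the cache size. Since $N_b(I)\le|I|/b$, and $N_b(I)=0$ for $b>c$, we always have $\theta\le\tau$.

**Example.** If no page occurs more than $r$ times, then $|I|\le r\,d(I)$, and so $\theta\le r$. A constant index also allows much heavier reuse, as Section 7 shows.

**Fast windows.** Fix an input with reuse index $\theta$ and sharing degree $s$, and fix any run $X$. The **span** of a window $I$ is the interval of steps from the issue of its first request through the issue of its last. We call $I$ **fast** in $X$ if its span has fewer than $\tau d(I)/(4s)$ steps.

The next proof cuts a run into boxes whose duration is $\tau$ times their height. This device comes from Agrawal et al. [1].

**Lemma 3.2.** *Let $b\ge4c_0$ and let $u\ge\tau$ be an integer. Consider a family of disjoint fast windows, taken from any cores, each having at least $b$ distinct pages and issued entirely before step $u$. The family has at most $896\,\theta s^2ku/(\tau b^2)$ members.*

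*Proof.* Let $y_i(t)$ be the number of pages of $\mathcal R_i$ that hold a slot at the start of step $t$, and let $z_i(t)=\lfloor y_i(t)/s\rfloor+1$. Each page belongs to at most $s$ sequences, so

$$\sum_i z_i(t)\le k+p\le2k. \tag{2}$$

Fix a core and drop its subscript. At most $s$ cores fetch its pages, so

$$z(t')\le z(t)+\lceil (t'-t)/\tau\rceil\qquad\text{for }t\le t'. \tag{3}$$

Define $t_0=0$, $h_j=z(t_j)$ and $t_{j+1}=t_j+\tau h_j$. Box $j$ is the interval $[t_j,t_{j+1})$, and $K_j$ is the window that the core issues in it.

Each page of $K_j$ either holds a slot at the start of the box or has a fetch that begins in the box. Hence $d(K_j)\le2sh_j\le2k+2p\le3k$. Also $|K_j|\le\tau h_j$. Definition 3.1 with $c=2sh_j$ gives

$$N_{b/4}(K_j)\le64\,\theta s^2h_j^2/b^2. \tag{4}$$

Next we bound the area of the boxes. Let $j\ge1$. By (3), $h_j\le2h_{j-1}$, so box $j-1$ contains the $\tau\lceil h_j/2\rceil$ steps preceding $t_j$. On each of these steps, (3) gives $z(t)\ge\max\{1,\lfloor h_j/2\rfloor\}\ge h_j/3$. Thus $\tau h_j^2$ is at most six times the sum of $z(t)$ over box $j-1$. Since $h_0=1$ and $u\ge\tau$, we obtain

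$$\tau\sum_{j:\,t_j<u}h_j^2\le7\sum_{t<u}z(t). \tag{5}$$

Now let $I$ be a window of the family that belongs to this core. The boxes lying inside its span have total duration less than $\tau d(I)/(4s)$, so they account for fewer than $d(I)/2$ of its pages. The other requests of $I$ lie in at most two boxes. Therefore some $I\cap K_j$ with $t_j<u$ has at least $b/4$ distinct pages.

These intersections are disjoint for different members of the family. By (4) and (5), the core contributes at most $448\,\theta s^2\sum_{t<u}z(t)/(\tau b^2)$ members. Sum over the cores and apply (2). ∎

Let $\nu(I)$ be the number of cores alive in $X$ when the last request of $I$ is issued. Put

$$\Gamma=2^{13}\theta s^2 .$$

**Lemma 3.3 (Charging).** *Let $\lambda>0$. Let $\mathcal F$ be a family of disjoint windows, each with $d(I)\ge4c_0$ and $\nu(I)\,d(I)\ge\lambda$. Then*

$$\tau\sum_{I\in\mathcal F}d(I)\le\Big(4s+\frac{\Gamma k}{\lambda}\Big)X(\mathcal R).$$

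*If every window of $\mathcal F$ is fast in $X$, the term $4s$ can be omitted.*

*Proof.* Disjoint windows of one core have disjoint spans. So the windows that are not fast contribute at most $4sX(\mathcal R)$, and we may assume that all windows are fast.

For $0<x\le p$, let $\psi(x)$ be the $\lceil x\rceil$-th largest completion time in $X$. Let $\psi(x)=0$ for $x>p$. The function $\psi$ is nonincreasing and has integral $X(\mathcal R)$.

For $b\in\{4c_0,8c_0,16c_0,\dots\}$, consider the windows with $b\le d(I)<2b$. They have $\nu(I)>x_b$, where $x_b=\lambda/(2b)$, so they are issued before step $\psi(x_b)$. If there is any such window, then $\psi(x_b)\ge\tau$. By Lemma 3.2, their contribution is at most

$$2b\tau\cdot\frac{896\,\theta s^2k\,\psi(x_b)}{\tau b^2}=3584\,\theta s^2\,\frac k\lambda\,x_b\psi(x_b).$$

Finally, $x_b\psi(x_b)\le2\int_{x_b/2}^{x_b}\psi$, and these ranges of integration do not overlap. Hence $\sum_bx_b\psi(x_b)\le2X(\mathcal R)$. ∎

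In Sections 4 and 5 we number the cores so that $C_1^*\ge\dots\ge C_p^*$. In the optimal run, every window of core $i$ then has $\nu(I)\ge i$.

## 4 FIFO with locality of reference

Under FIFO, a page survives until almost $k$ other fetches have begun. No core can begin fetches faster than once per $\tau$ steps, so FIFO protects each core about as well as an equal partition would.

**Theorem 4.1.** *On every input with reuse index $\theta$ and sharing degree $s$, the total time of FIFO is $O(s^2\theta)\cdot\mathrm{OPT}$.*

*Proof.* Cut FIFO's run into consecutive phases. A phase that begins with $a$ cores alive lasts $\tau h$ steps, where $h=\lfloor k/(2a)\rfloor$. Then $h\ge32$ and $k/3\le ah\le k/2$. At most $ah<k-p$ fetches begin in the phase, so by Lemma 2.1 no two of them are for the same page.

Suppose a core issues the window $I$ in the phase. After the first $\tau$ steps of the phase, each of its steps is either a hit or a wait for a fetch that began in the phase. So the number of steps for which it is alive in the phase is at most

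$$\tau+|I|+\tau d(I). \tag{6}$$

By (1), this is at most $4sC_i^*$ for core $i$.

Call a phase *halving* if at most $a/2$ cores are alive after it. Successive halving phases at least double in length. A core is alive throughout all but the last of the halving phases that it meets. Hence core $i$ spends at most $3\cdot4sC_i^*$ steps in halving phases, and these phases cost at most $12s\cdot\mathrm{OPT}$.

Any other phase costs at most $a\tau h$, and more than $a/2$ cores are alive throughout it. By (6), each of these cores has $|I|\ge\tau h/4$ or $d(I)\ge h/2$.

**Case 1:** At least $a/4$ of them have $|I|\ge\tau h/4$. The cost of the phase is at most 16 times the number of requests issued in it. All such phases together cost at most $16n\le16\cdot\mathrm{OPT}$.

**Case 2:** More than $a/4$ of them have $d(I)\ge h/2$. More than $a/8$ of these cores have a number $i>a/8$, and we put their windows in $\mathcal F$. Each of these windows has

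$$d(I)\ge\frac{k}{6p}\ge4c_0\qquad\text{and}\qquad i\,d(I)\ge\frac{ah}{16}\ge\frac k{48}.$$

Their values $d(I)$ sum to at least $ah/16$. Thus all such phases together cost at most $16\tau\sum_{I\in\mathcal F}d(I)$. Lemma 3.3, applied to the optimal run with $\lambda=k/48$, bounds this by $16(4s+48\Gamma)\cdot\mathrm{OPT}$. ∎

## 5 LRU with locality of reference

LRU offers no such protection. Hits refresh pages, so a few cores can hold almost the whole cache while the rest miss on every request.

We therefore use the charging lemma twice. Applied to *LRU's own run*, it shows that phases of extreme imbalance account for at most half of LRU's cost. Applied to the optimal run, it pays for the phases of moderate imbalance.

**Theorem 5.1.** *On every input with reuse index $\theta$ and sharing degree $s$, the total time of any conservative algorithm $\mathcal A$, and in particular of LRU, is $O(s^2\theta\log 2s\theta)\cdot\mathrm{OPT}$.*

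*Proof.* Cut the run greedily into maximal phases in which fewer than $k-p$ distinct pages are requested. For each phase, let $D$ be the sum of $d(I)$ over the windows that the cores issue in it. One step adds at most $p$ pages, so every phase except the last has $D\ge k-2p\ge k/2$.

At most one fetch of a given page begins in a phase, and at most one more is in progress when the phase starts. Hence each core waits at most twice for each page of its window, and

$$\mathcal A(\mathcal R)\le n+2\tau\sum_{\text{phases}}D. \tag{7}$$

A *survivor* of a phase is a core that is alive in the step after it. Let $a$ be the number of survivors, and put $\Lambda=64\Gamma$. A survivor's window is *large* if $d(I)\ge\Lambda D/a$. We assign each phase to the first of the following cases that applies.

**Case 1:** Non-survivors contribute at least $D/4$ to $D$.

Each core contributes in this way only in the phase in which it finishes. By (1), these phases have $\tau\sum D\le8s\cdot\mathrm{OPT}$. The last phase falls in this case, so in the other cases $a\ge1$ and $D\ge k/2$.

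**Case 2:** Large windows contribute at least $D/4$.

Suppose first that some large window of the phase is not fast in the run of $\mathcal A$. The phase then lasts at least $\tau\Lambda D/(4sa)$ steps, with $a$ cores alive throughout. It accounts for at least $\tau\Lambda D/(4s)$ of $\mathcal A(\mathcal R)$. Such phases therefore have

$$\tau\sum D\le\frac{4s}{\Lambda}\,\mathcal A(\mathcal R)\le\frac{\mathcal A(\mathcal R)}8 .$$

In the other phases of this case, all large windows are fast in the run of $\mathcal A$. In that run they have $\nu(I)\ge a$, so $\nu(I)d(I)\ge\Lambda k/2$. They also have $d(I)\ge\Lambda k/(2p)\ge4c_0$. Lemma 3.3, applied to the run of $\mathcal A$, shows that these phases have

$$\tau\sum D\le4\cdot\frac{2\Gamma}{\Lambda}\,\mathcal A(\mathcal R)=\frac{\mathcal A(\mathcal R)}8 .$$

**Case 3:** Survivors' windows that are not large contribute more than $D/2$.

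Put $H=1+\ln(8\Lambda)$ and $\lambda=k/(16H)$. We discard two groups of these windows.

First discard those with $d(I)<D/(8a)$, which contribute at most $D/8$. The rest have $d(I)\ge k/(16p)=4c_0$.

Next discard each remaining window with $i\,d(I)<\lambda$, where $i$ is its core. Such a window has $i<8a\lambda/D$ and $d(I)\le\min\{\lambda/i,\Lambda D/a\}$. There is at most one window per core, so together they contribute at most

$$\int_0^{8a\lambda/D}\min\Big\{\frac\lambda x,\frac{\Lambda D}a\Big\}\,dx=\lambda H=\frac k{16}\le\frac D8 .$$

The windows that remain contribute at least $D/4$, and they satisfy the hypotheses of Lemma 3.3 for the optimal run. So these phases have $\tau\sum D\le4(4s+16H\Gamma)\cdot\mathrm{OPT}$.

Substituting the three cases into (7) gives

$$\mathcal A(\mathcal R)\le\tfrac12\mathcal A(\mathcal R)+(1+48s+128H\Gamma)\cdot\mathrm{OPT}.$$

Since $H=O(\log 2s\theta)$, the theorem follows. ∎

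## 6 Lower bounds

A single sequence with too much reuse becomes a bad input when every core runs a copy of it.

**Lemma 6.1.** *Suppose $m=k/p$ is an integer. Let $\sigma$ be a sequence and $c$ an integer with $d(\sigma)\le c\le k/2$ and $|\sigma|\le\tau c$. On the input made of $p$ copies of $\sigma$ over disjoint pages, both LRU and FIFO have total time at least*

$$\frac{N_{2m}(\sigma)}{15}\Big(\frac mc\Big)^2\cdot\mathrm{OPT}.$$

*Proof.* We may assume that $N=N_{2m}(\sigma)\ge1$, so that $c\ge2m$.

By induction, all cores stay at the same position and hold corresponding pages. Indeed, they all hit or all miss together. The pages of one core have distinct timestamps under either rule. So when the cache is full, the $p$ evictions remove the $p$ copies of one page.

Each core thus holds at most $m$ pages, and misses at least $m$ times in each of the $N$ windows. The total time is at least $pNm\tau$.

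An offline algorithm serves the cores in batches of $\lfloor(k-p)/c\rfloor\ge k/(4c)$. Each core of the current batch gets $c$ slots, and every other core gets one slot. A batch lasts at most $\tau+\tau c+|\sigma|\le3\tau c$ steps, where the first term allows for a fetch already in progress. There are at most $4c/m+1\le5c/m$ batches. Hence $\mathrm{OPT}\le15p\tau c^2/m$. ∎

**Theorem 6.2.** *Suppose that $p\ge4$, that $p$ divides $k$, and that $1\le\theta\le\tau$. There is an input with disjoint pages and reuse index at most $\theta$ on which both FIFO and LRU have ratio at least $\lfloor\theta\rfloor/60$.*

*Proof.* Let $\sigma$ consist of $\lfloor\theta\rfloor$ passes over $2m$ pages. Its index is at most $\theta$ by the example in Section 3. Apply Lemma 6.1 with $c=2m$. ∎

The classical single-core adversary [17] shows that a bound in terms of $\theta$ alone cannot improve on that of FIFO.

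**Proposition 6.3.** *For every integer $\theta\ge2$, there is a single-core machine on which every deterministic online algorithm has ratio at least $\theta/66$ on some input of reuse index at most $\theta$.*

*Proof.* Take $k=64\theta$ and $\tau=\theta$, so that $c_0=\theta$. From a set of $k+1$ pages, request an uncached page $\theta^2$ times. Then $N_b(I)\le\theta^2/b\le\theta$ for $b\ge c_0$, so the index is at most $\theta$. The algorithm takes $\tau\theta^2$ steps. Furthest-In-Future [4] misses at most $k+\lceil\theta^2/k\rceil\le65\theta$ times, so it takes at most $66\tau\theta$ steps. ∎

LRU does lose the extra logarithm.

**Theorem 6.4.** *For every $\theta\ge2$, there are a machine and an input with disjoint pages and reuse index at most $\theta$ on which LRU has ratio $\Omega(\theta\log\theta)$.*

In the construction, a few cores refresh almost all of the cache with hits. They force all other cores to miss constantly, although those cores need only three slots each. The few cores come in $\Theta(\log\theta)$ classes of different sizes, which an offline algorithm serves one after another. Appendix A gives the proof. By Theorem 4.1, FIFO beats LRU on these inputs by a factor of $\Omega(\log\theta)$.

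## 7 The square-root law

Call a class $\mathcal C$ of finite sequences **hereditary** if it is closed under renaming pages and taking windows.

**Theorem 7.1.** *Let $\mathcal C$ be hereditary, and let $\mathcal A$ be LRU or FIFO. The following are equivalent.*

1. *There are constants $K$ and $r$ such that $\mathcal A(\mathcal R)\le r\cdot\mathrm{OPT}$ on every machine with $k\ge Kp$ and every input $\mathcal R$ made of sequences from $\mathcal C$ over disjoint pages.*
2. *There are constants $B$ and $b_0$ such that $N_b(\sigma)\le B\,(d(\sigma)/b)^2$ for every $\sigma\in\mathcal C$ and every $b\ge b_0$.*

*Proof.* Assume (2), and take $K=64\max\{b_0,1\}$. Then $c_0\ge b_0$. Every window of a sequence in $\mathcal C$ is itself in $\mathcal C$, so the reuse index is at most $\max\{B,1\}$. Theorems 4.1 and 5.1 give (1).

Assume (1), where we may take $K\ge64$. Let $\sigma\in\mathcal C$ and $b\ge2K+2$, and suppose that $N_b(\sigma)\ge1$. Put

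$$c=d(\sigma),\qquad m=\lfloor b/2\rfloor,\qquad p=\lceil2c/m\rceil,\qquad k=pm,\qquad \tau=|\sigma| .$$

Then $m\ge\max\{K,b/3\}$, and the hypotheses of Lemma 6.1 hold. Therefore

$$r\ge\frac{N_{2m}(\sigma)}{15}\Big(\frac mc\Big)^2\ge\frac{N_b(\sigma)}{135}\Big(\frac b{d(\sigma)}\Big)^2 .$$

This is (2) with $B=135r$. ∎

**Working-set growth.** The Max-Model [3] bounds $d(I)$ from above by a function of $|I|$. Theorem 7.1 shows that a lower bound on growth is what matters here, so we use a two-sided version. A sequence **follows $f$ with slack $\beta\ge1$** if every window satisfies

$$f(|I|)/\beta-c_0/2\le d(I)\le f(|I|)+c_0/2 .$$

The upper bounds below need this only for windows with at most $3k$ distinct pages.

Random sequences provide examples. A **Zipf($\rho$) sequence** has independent requests, with page $x=1,2,\dots$ drawn with probability proportional to $x^{-\rho}$. Appendix B proves the following.

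**Lemma 7.2.** *For each $\rho>1$ there are constants $\gamma$ and $\beta$ with the following property. If Zipf($\rho$) sequences have total length $n$ and $c_0\ge24\ln n$, then with probability at least $1-2/n$ all of them follow $\gamma w^{1/\rho}$ with slack $\beta$.*

**Theorem 7.3.** *Consider inputs with disjoint pages in which each $\mathcal R_i$ follows a function $f_i$ with slack $\beta$.*

1. *If every $f_i(w)/\sqrt w$ is nondecreasing, then FIFO is $O(\beta^2)$-competitive and LRU is $O(\beta^2\log2\beta)$-competitive.*
2. *If $f_i(w)=\gamma_iw^{1/\rho}$ with $\rho>2$, then FIFO is $O(p^{\rho-2})$-competitive and LRU is $O(p^{\rho-2}\log 2p)$-competitive. The constants depend only on $\rho$ and $\beta$.*
3. *Fix $\rho>2$, with $\gamma$ and $\beta$ as in Lemma 7.2. For every large $p$, there are $k$, $\tau$ and an input with all $f_i(w)=\gamma w^{1/\rho}$ on which both algorithms have ratio $\Omega(p^{\rho-2})$.*

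*Proof.* Let $I$ be a window of a sequence that follows $f$. Suppose that $d(I)\le c$ and $N=N_b(I)\ge1$, where $b\ge c_0$. The shortest of the $N$ windows has some length $w\le|I|/N$, and $f(w)\ge b-c_0/2\ge b/2$. Also $f(|I|)\le\beta(c+c_0/2)\le2\beta c$.

In part 1, $f(|I|)\ge\sqrt N f(w)$. Hence $N\le16\beta^2(c/b)^2$, and the index is at most $16\beta^2$.

In part 2, $f(|I|)\ge N^{1/\rho}f(w)$, so $N\le(4\beta c/b)^\rho$. Definition 3.1 involves only $c/b\le3k/c_0=192p$. The index is thus at most $(4\beta)^\rho(192p)^{\rho-2}$. Both parts now follow from Theorems 4.1 and 5.1.

For part 3, let $k=pm$ with $m$ even, and put

$$w_1=\lfloor(k/(4\gamma))^\rho\rfloor,\qquad w_2=\lceil(3\beta m/\gamma)^\rho\rceil .$$

For large $m$ we have $c_0\ge24\ln w_1$. Lemma 7.2 then gives a sequence $\sigma$ of length $w_1$ that follows $\gamma w^{1/\rho}$. It has $d(\sigma)\le k/2$, and each of its windows of length $w_2$ has at least $2m$ distinct pages. So $N_{2m}(\sigma)\ge\lfloor w_1/w_2\rfloor=\Omega(p^\rho)$. Apply Lemma 6.1 with $c=k/2$ and $\tau=w_1$. ∎

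Lemma 7.2 and part 1 together give the following.

**Corollary 7.4.** *Fix $1<\rho\le2$. Suppose that the cores request Zipf($\rho$) sequences over disjoint pages and that $k\ge1536\,p\ln n$. With probability at least $1-2/n$, both LRU and FIFO have total time $O_\rho(1)\cdot\mathrm{OPT}$.*

## 8 Related multicore caching models

In the fixed-interleaving model [14], every algorithm sees the requests in the same order, so the optimum cannot gain by letting cores take turns. Hassidim's model [11] lets the offline algorithm delay cores. Our upper bounds hold against an optimum with this power, and our lower bounds do not use it.

The closest work is that of Agrawal et al. [1, 2], from which we take the use of boxes and of cache occupancy integrated over time. Their guarantees cover all inputs with disjoint pages, but require a partitioning algorithm and extra memory. Ours depend on the input, but apply to unmodified LRU and FIFO with no extra memory. We know of no earlier characterization of the locality under which these rules are constant-competitive when evictions affect the interleaving.

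The square-root law plays the role of *sublinear speedup* in processor scheduling. Under that assumption, Edmonds, Chinn, Brecht and Deng [9] proved that equal partitioning is constant-competitive for total completion time. Our division of cost between a core's running time and its use of the shared resource follows their analysis in spirit. In caching, the speedup curves are not given, and LRU need not divide the resource equally.

Thrashing, and the remedy of running fewer programs at a time, go back to Denning [7]. Chang and Sohi [5] time-share cache partitions for the same purpose. Stone, Turek and Wolf [18] observed that the allocations of LRU are often close to optimal, and Tan et al. [19] compare pooled and separate LRU caches for stochastic flows with given rates. Zhou et al. [23] study how differences in progress affect workers that scan shared data. On one core, Torng [21] and Panagiotou and Souza [16] obtain constant ratios from locality when hits have a cost.

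Thiébaut [20] modeled the working sets of programs by power laws. Hartstein et al. [10] report miss rates that fall roughly as $c^{-0.3}$ to $c^{-0.7}$ with the cache size $c$. Heuristically this corresponds to $1.3\le\rho\le1.7$, on the good side of our threshold. Those measurements are averages, whereas our condition concerns every window.

## 9 Conclusions

For cores with disjoint pages, square-root growth of working sets separates the hereditary classes on which a shared LRU or FIFO cache is constant-competitive from those on which it is not. The reuse index measures the worst-case loss of each rule up to a constant factor.

Two questions remain. We have not determined the right dependence on the sharing degree $s$. It would also be useful to have a version of the reuse index that tolerates rare bad windows, since that would remove the dependence on $n$ in Corollary 7.4.

## A Proof of Theorem 6.4

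**Construction.** Fix an integer $L\ge4$. Let $p=L^22^L$ and $k=512p$, so that $c_0=8$.

For $j=1,\dots,L$, class $j$ consists of $2^{L-j}$ cores. Each has $g_j=510L2^j$ *ballast* pages and *loop length* $\ell_j=Lg_j/2$. The remaining cores form class $0$ and have no ballast.

In each class $j\ge1$, the ballast totals $510p/L$ pages and the loop lengths total $255p$. All the ballast together has $k-2p$ pages. Put

$$G=g_L,\qquad W=GL^2,\qquad \tau=2(G+1)W,$$

and let $M\ge G+3$ be any integer.

Each sequence has $G+MW$ rounds of $G+1$ requests, so its length is at most $\tau M$. A round consists of three parts, in this order:

1. one *lead* request;
2. repetitions of the lead, as many as are needed to fill the round;
3. one *sweep* request to each ballast page of the core that was introduced in an earlier round.

In the first $G$ rounds, all leads are new pages. The first $g_j$ leads of a core in class $j$ are its ballast.

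After round $G$, the leads of a core in class $0$ cycle through three new pages until the end. A core in class $j\ge1$ goes through $M$ stages of $W$ rounds. In each stage, its leads cycle through $\ell_j$ new pages. Note that $W/\ell_j=2GL/g_j$ is an integer.

**Cost of LRU.** We claim that in every round $u$ all leads miss, all other requests hit, and the round ends with every page of rounds $u-1$ and $u$ in the cache. In particular, the cores stay synchronized. We use induction on $u$.

A lead that is a new page misses. If some lead of round $u$ is not new, then $u\ge G+4$. By induction, the cache then holds all the ballast and the leads of rounds $u-2$ and $u-1$, which fill its $k$ slots. Loops have length at least three, so this lead also misses.

Round $u-1$ used at most $k-p$ pages. Hence the $p$ leads of round $u$ take free slots or replace older pages, and all other requests of the round hit. This proves the claim, and so

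$$\mathrm{LRU}(\mathcal R)\ge p\tau MW=p\tau MGL^2 .$$

**An offline solution.** Give each core of class $0$ three slots. It finishes within $\tau(G+3)+\tau M\le2\tau M$ steps.

Activate classes $1,\dots,L$ in turn, each until it finishes. An active core of class $j$ gets $g_j+\ell_j$ slots, and a waiting core gets one slot. This uses at most $510p/L+255p+3p\le k$ slots.

An active core keeps its ballast and its current loop, so it fetches each page at most once. Class $j$ is therefore active for at most

$$\tau(1+G+M\ell_j)+\tau M\le\tau M(\ell_j+2)$$

steps. The loop lengths double from class to class, so class $j$ finishes by step $\tau M(2\ell_j+2L)$. Summing over all cores gives

$$\mathrm{OPT}\le\tau M(510pL+2pL)=512\,p\tau ML .$$

The ratio of LRU is thus at least $GL/512$.

**The reuse index.** Let $I$ be a window with $d=d(I)$, and let $8\le b\le d$. We show that $N_b(I)\,b^2\le40Gd^2$. In any window, every page except possibly that of the first request occurs in a lead or sweep request of that window.

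For class $0$, a window with at least $b$ distinct pages contains at least $b-4\ge b/2$ leads from the first $G$ rounds. There are at most $d$ such leads in $I$. Hence $N_b(I)\le2d/b\le2(d/b)^2$.

For class $j\ge1$, write $g=g_j$, and let $\alpha$ be the number of lead requests in $I$. Then $I$ has at most $(\alpha+1)g$ sweep requests. A window with at least $b$ distinct pages contains either at least $b/4$ leads, or sweep requests to at least $b/2$ distinct pages. The latter requires $b\le2g$. Therefore

$$N_b(I)\,b^2\le4\alpha d+2(\alpha+1)\,g\min\{d,2g\}. \tag{8}$$

If $\alpha\le d$, the right side of (8) is at most $4d^2+4gd^2\le8Gd^2$.

If $\alpha>d$, some page is a lead twice in $I$. Then $I$ contains a full loop, so $d\ge Lg/2$. Each page is a lead at most $2GL/g$ times, so $\alpha\le2GLd/g$. Since $g\ge L$, the first term of (8) is at most $8Gd^2$. The second is at most $8\alpha g^2\le16GLgd\le32Gd^2$.

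The index is thus at most $40G=20400L2^L$. Given a large $\theta$, choose the largest $L$ with $40G\le\theta$. Then $G=\Omega(\theta)$ and $L=\Omega(\log\theta)$, so the ratio is $\Omega(\theta\log\theta)$. For bounded $\theta$ the claim is trivial. ∎

## B Proof of Lemma 7.2

Let $q_x$ be the probability of page $x$. The expected number of distinct pages in a window of length $w$ is

$$\mu(w)=\sum_x\big(1-(1-q_x)^w\big).$$

Each term lies between $(1-1/e)\min\{1,wq_x\}$ and $\min\{1,wq_x\}$. Splitting the sum at $x=w^{1/\rho}$ gives $\gamma_1w^{1/\rho}\le\mu(w)\le\gamma_2w^{1/\rho}$, where the positive constants $\gamma_1$ and $\gamma_2$ depend only on $\rho$.

The indicators of the events "page $x$ occurs in $I$" are negatively associated, so the Chernoff bounds apply to their sum $d(I)$ [8]. The countable case follows from the finite case by taking limits. With $\mu=\mu(|I|)$, these bounds are

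$$\Pr[d(I)\ge v]\le2^{-v}\ \text{ for }v\ge6\mu,\qquad \Pr[d(I)\le\mu/2]\le e^{-\mu/8}.$$

The event $d(I)>6\mu+c_0/2$ thus has probability at most $2^{-c_0/2}\le n^{-3}$. The event $d(I)<\mu/2-c_0/2$ is impossible unless $\mu>c_0$, and then has probability at most $e^{-c_0/8}\le n^{-3}$.

There are at most $n^2$ windows, so with probability at least $1-2/n$ neither event occurs for any of them. Take $\gamma=6\gamma_2$ and $\beta=12\gamma_2/\gamma_1$. ∎
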